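# On Exact and Approximate MPAs in Shallow Probabilistic Networks: Running Times Subpolynomial in 1/p

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum probability assignment, or *MPA*, is a most likely explanation of the observations in a probabilistic network. If an assignment of probability at least $p$ exists in a network with $n$ variables, pruned search finds one in $O(n/p)$ steps. We replace the factor $1/p$ by $p^{-\varepsilon}$, for every fixed $\varepsilon>0$, in *shallow* binary networks. These networks have bounded in-degree, and every directed path beyond a fixed length contains a variable whose conditional probabilities are bounded away from zero. Our algorithm is randomised and takes $O(p^{-\varepsilon}n)$ time, up to a factor polynomial in the bit length of the input numbers. It is exact if all non-zero probabilities are bounded away from zero, or if the out-degree is bounded. Otherwise it loses at most a factor $p^{\varepsilon}$ in probability. The algorithm builds on the recent subexponential algorithms for sparse constraint problems. For arbitrary networks, we show that lowering the exponent of $1/p$ is equivalent to the same improvement for circuit satisfiability.

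## 1 INTRODUCTION

Diagnostic reasoning with a probabilistic network calls for a most likely assignment to the variables that have not been observed. Finding such a maximum probability assignment is NP-hard [2]. It is therefore natural to ask how the cost of finding an explanation depends on its likelihood. The *MPA-$p$ problem* asks for an assignment whose joint probability with the observations is at least $p$.

H.L. Bodlaender, F. van den Eijkhof and L.C. van der Gaag [1] solved this problem in $O(2^{\log p/\log(1-p)}\cdot n)$ arithmetic steps, which is linear for fixed $p$. J. Kwisthout [3] surveys the parameterised results that followed. An elementary argument, which we do not claim as new, shows that the search in [1] in fact takes $O(n/p)$ steps: the nodes on one level of the search tree are disjoint events, so at most $1/p$ of them escape pruning. Search trees of this kind were studied earlier by D. Poole [4]. Sampling has the same inverse dependence on the probability of the solution, and M. Shorvon, F. Mallmann-Trenn and D.S. Watson [5] prove this dependence optimal among purely random solvers.

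Subexponential algorithms for 3-SATISFIABILITY appeared in 2026 [6, 7]. They have been extended to partition functions by S. Gaspers [8], and to optimisation with large weights in [9, 10]. For networks of bounded in-degree these results give an MPA in time subexponential in $n$. This beats $1/p$ when $n=O(\log(1/p))$, as happens when *every* conditional probability is bounded away from zero. With deterministic relations or rare faults, however, $n$ is not bounded by any function of $p$. Nor do subexponential algorithms automatically carry over to smaller parameters. M. Kundu et al. [11] obtain a bound subexponential in the solution size for $d$-HITTING SET, but show that a deterministic algorithm of this kind for MIN-WEIGHT 3-SAT would imply FPT = W[1].

In this paper we obtain the running time $O(p^{-\varepsilon}n)$, up to the cost of arithmetic, with no relation assumed between $n$ and $p$. We do so for shallow networks. These include all networks of bounded in-degree and bounded depth, whatever their probabilities, as well as the networks for which [1] proves NP-hardness. Their treewidth is unrestricted. Our randomised algorithm is exact if the non-zero probabilities are bounded away from zero, or if the out-degree is bounded. In the remaining case it comes within a factor $p^{\varepsilon}$ of the optimum. For probabilities from a fixed finite set it is both exact and deterministic.

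The new ingredient is a reduction from a shallow network to $O(p^{-\varepsilon})$ problems on $O(\log(1/p))$ variables each. It uses a weighted, on-line variant of the sparsification lemma of R. Impagliazzo, R. Paturi and F. Zane [12]. Sparsification also underlies the hitting set algorithm of [11], which is the closest earlier work in method. We avoid the obstacle found there by exploiting the fact that probabilities sum to one. If a variable can cheaply take its less likely value, then its more likely value has a noticeable cost too, and this cost reveals the variable.

Sections 2 and 3 contain our notation, the results that we import, and our definitions. Section 4 develops the reduction. Section 5 proves the main theorem and examines its restrictions, and Section 6 concludes.

## 2 PRELIMINARIES

A *probabilistic network* consists of an acyclic digraph on $n$ variables and, for each variable $V$ with parents $\pi(V)$, a table of probabilities $\Pr(V\mid\pi(V))$. The joint distribution is the product of the tables. As in [1], variables are binary and probabilities are fractions of integers. A table lists the probabilities of both values, so that $1-q$ is an entry whenever $q$ is.

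Logarithms have base 2. We let $b\ge\log n$ bound the bit length of every integer in the input. The notation $O^*(\cdot)$ hides a fixed power of $b$ and a factor depending on the parameters declared fixed. With fast multiplication, the probability of a complete assignment is computed exactly in $O^*(n)$ time. Randomised algorithms may toss coins with rational bias.

We import two results. The first is a special case of [8, Theorem 1].

**Lemma 2.1** *Fix $K$ and $\varepsilon>0$. Let $f_1,\dots,f_m$ be functions from $\{0,1\}^m$ to a commutative ring, each depending on at most $K$ variables and given by a table. Then $\sum_x\prod_i f_i(x)$ can be computed deterministically in $O(2^{\varepsilon m})$ steps, a ring operation counting as one step.*

A *system of size $m$* has at most $m$ Boolean variables and at most $m$ constraints of bounded arity. By fixing variables one at a time, we can use Lemma 2.1 to find a solution of a system or to establish that there is none.

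**Lemma 2.2** *Fix the arity bound and $\varepsilon>0$. Given a satisfiable system of size $m$ and integer weights $w_i$ of at most $b$ bits, a solution $x$ maximising $\sum_i w_ix_i$ can be found with probability at least $9/10$ in $O^*(2^{\varepsilon m})$ time.*

Optimisation over sparse systems with large weights is the subject of [9, Theorem 1.1]; see also [10]. We claim no novelty for Lemma 2.2. For completeness, the appendix derives it from Lemma 2.1 in the form stated here.

## 3 DEFINITIONS

We first state the problem and the class of networks that we study.

**Definition 3.1** *Let $a_O$ be the observations and $X$ the set of unobserved variables. Put $p^*=\max_{a_X}\Pr(a_X\wedge a_O)$. An* MPA *is an assignment $a_X$ attaining $p^*$. Given $0<p\le1$, the* MPA-$p$ problem *is to find an $a_X$ with $\Pr(a_X\wedge a_O)\ge p$, or to report that none exists.*

**Definition 3.2** *Let $k,d\ge1$ be integers and let $\delta>0$. A variable is* $\delta$-noisy *if all entries of its table are at least $\delta$. A network is* $(k,d,\delta)$-shallow *if*

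*a. every variable has at most $k$ parents;*

*b. every directed path on $d+1$ variables contains a $\delta$-noisy variable.*

Condition *b* is vacuous if no directed path has more than $d$ variables. It also holds, at any depth, if all variables are noisy.

A *term* is a set of literals on distinct Boolean variables. It is *true* if all its literals are true, and *false* otherwise. We write $T^+$ for the set of variables that occur positively in a term $T$. A *factor* is a pair $(T,q)$ of a term and a rational *value* $q\in[0,1]$.

**Definition 3.3** *A* reduced instance *consists of a set $Y$ of Boolean variables and a list of factors over $Y$ with values below 1. For an assignment $z$ to $Y$, let $f(z)$ be the product of the values of the factors whose terms are true under $z$. The* mass *of the instance is the sum of $1-q$ over its factors $(T,q)$.*

## 4 REDUCING A SHALLOW NETWORK

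Throughout this section we consider a $(k,d,\delta)$-shallow network and a number $p\le\frac12$. Section 4.1 rewrites the network as a list of factors. Section 4.2 presents the filter on which our proofs rest, and Section 4.3 combines $d+1$ filters into the reduction.

### 4.1 Defaults and deviations

Let $L=\log(1/p)\ge1$, and let $Z$ be the set of unobserved $\delta$-noisy variables. Each of these contributes at most $1-\delta$ to the probability of an assignment. If $|Z|>L/\delta$, then $p^*<p$ and we can stop. We therefore assume that

$$u:=\lceil L\rceil+|Z|+1\le(3+1/\delta)L. \tag{1}$$

Much as in [4], we describe an assignment by its departures from the most likely values. For $V\in X\setminus Z$ and each assignment to $\pi(V)$, fix a most likely value of $V$ as the *default*. Let $z_V=0$ if $V$ takes its default, and $z_V=1$ otherwise. For $V\in Z$, let $z_V$ be the value of $V$. Decoding in topological order shows that the vectors $z\in\{0,1\}^X$ correspond bijectively to the assignments $a_X$. We write $P(z)=\Pr(a_X\wedge a_O)$, and we identify each $V\in X$ with its bit $z_V$.

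Define sets $D(V)$ by

$$D(V)=\begin{cases}\emptyset&\text{if $V$ is observed,}\\ \{V\}&\text{if }V\in Z,\\ \{V\}\cup\bigcup_{W\in\pi(V)}D(W)&\text{otherwise.}\end{cases}$$

The bits in $D(V)$ determine the value of $V$. Hence the table entry $q_V(z)$ that $V$ contributes to $P(z)$ is determined by the bits in its *scope*

$$\sigma(V)=D(V)\cup\bigcup_{W\in\pi(V)}D(W).$$

By shallowness, every member of $\sigma(V)$ reaches $V$ along at most $d+1$ arcs. So $|\sigma(V)|\le K:=(k+1)^{d+1}$.

For every variable $V$ and every assignment to $\sigma(V)$, we form a *network factor*. Its term is that assignment and its value is the corresponding entry $q_V$. There are at most $2^Kn$ network factors. Under any $z$, exactly one factor of each variable has a true term, and the values of these factors multiply to $P(z)$.

The *level* of $V\in X\setminus Z$ is the largest number of variables on a directed path within $X\setminus Z$ that ends in $V$. It lies between 1 and $d$. If $V\in X\setminus Z$ and $W\in\sigma(V)\setminus Z$, then $\sigma(W)\subseteq\sigma(V)$, and $W$ has a lower level than $V$ unless $W=V$.

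For the analysis, suppose that $p^*\ge p$ and fix an MPA $z^*$. A *deviation* is a variable $V\in X\setminus Z$ with $z^*_V=1$. A deviation has $q_V(z^*)\le\frac12$, so there are at most $L$ of them. Moreover,

$$\sum_V\bigl(1-q_V(z^*)\bigr)\le\ln(1/p)\le L. \tag{2}$$

Unless another assignment is named, *true* and *false* will refer to $z^*$.

### 4.2 A filter for weighted terms

The filter receives *items* $(T,c)$ one at a time. Here $T$ is a term with at most $K$ literals and $c\in(0,1]$ is a weight. The filter does not know $z^*$, but it may ask whether a term is true. It should retain little weight while receiving very few affirmative answers. Its two reactions to an answer correspond to branching on the core and on the petals of a sunflower in [12].

Fix an integer $\alpha\ge21K$, and put

$$\theta_i=\alpha^{4^{i+1}}\quad(i\ge0),\qquad A=2\cdot4^K.$$

The filter maintains a *pool* of items and a set of *refuted* terms, both initially empty. The *size* of an item is the number of literals in its term. For a non-empty term $S$, let $\deg_j(S)$ be the total weight of the pool items of size $j$ whose terms contain $S$. An item is submitted by calling the following procedure.

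```
procedure INSERT(T, c)
  if T contains a refuted term then discard the item; return endif;
  j := |T|;
  if deg_j(S) + c ≤ θ_{j−|S|} for all non-empty S ⊆ T
  then place the item in the pool; return
  endif;
  choose a non-empty S ⊆ T with deg_j(S) + c > θ_{j−|S|};
  ask whether S is true;
  if the answer is yes
  then take out of the pool all items of size j whose terms contain S;
       let these items and (T, c) form a batch;
       for each (T′, c′) in the batch do INSERT(T′ \ S, c′)
  else discard (T, c) and all pool items whose terms properly contain S;
       if deg_{|S|}(S) < 1 then INSERT(S, 1) endif;
       declare S refuted
  endif.
```

An item keeps its identity when its term is shortened. The new item $(S,1)$ is called a *marker*. If $S=T$, then $\deg_j(S)>\theta_0-1\ge1$ and no marker is created. Recursive calls therefore have strictly smaller size, and the procedure terminates whatever the answers are.

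**Lemma 4.1** *Suppose that all answers are correct, that the submitted items with true terms weigh at most $U$ in total, and that at most $U$ different false literals occur in the submitted terms. Then the following properties hold after each submission.*

*a. Every submitted item is either in the pool, having lost true literals only, or has been discarded. In the latter case its original term contains a refuted term.*

*b. Every refuted term $S$ is false, and the pool holds items of total weight at least 1 whose terms are false subsets of $S$.*

*c. The total weight ever placed in the pool is at most $\alpha^AU$.*

*d. There have been at most $\alpha^AU$ negative and at most $U/\alpha$ affirmative answers.*

**Proof.** Property *a* is immediate from the procedure. Note that shortening preserves the truth value of a term, and that markers are false.

Two invariants hold throughout. First, $\deg_j(S)\le\theta_{j-|S|}$ for all non-empty $S$ with $|S|\le j$. Second, no term in the pool properly contains a refuted term. For the second invariant, observe that between a negative answer on $S$ and its declaration only items of size at most $|S|$ are inserted.

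We call an invocation *live* if it passes the first test. The call for a marker $(S,1)$ is live, because $S\subseteq T$. It does not ask about $S$ itself, because $\theta_0\ge2$. It follows that no term receives two negative answers. Furthermore, a negative answer on $S$ comes with *witnesses*: items of total weight at least 1 that were handled by live calls with term exactly $S$. These are the marker if one is created, and otherwise the pool items with term $S$.

We prove property *b* by induction on $|S|$. The terms of the witnesses of $S$ remain false subsets of $S$. If no witness is discarded, we are done. A witness can be discarded only on account of a proper subset $S'$ of $S$, which is refuted by the end of the submission. We then apply the induction hypothesis to $S'$.

For the remaining properties, let $M_j$ be the total weight of the live calls of size $j$, and put

$$H_j=U+M_1+\dots+M_j .$$

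The witnesses show that at most $M_j$ terms of size $j$ are refuted.

We next count the affirmative answers. A batch has *index* $i=j-|S|$, which is the size of its shortened terms. Its weight lies in $(\theta_i,\theta_i+1]$. Let $y_i$ be the number of batches of index $i$. A batch of index 0 consists of true submitted items, which afterwards stay in the pool with the empty term. Hence $y_0\theta_0\le U$.

Consider a batch of index $i\ge1$. When it is formed, none of its shortened terms contains a refuted term, by the second invariant and the first test. So if the call for one of them is not live, it contains a term $S'$ of size at most $i$ that was declared refuted while the batch was being processed. Choose a literal $\ell\in S'$. The first invariant, applied to $S\cup\{\ell\}$, shows that $S'$ accounts for weight at most $\theta_{i-1}+1$ of the batch. Batches formed during this processing have smaller index, so each refuted term is charged by at most one batch of index $i$. Therefore

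$$y_i\theta_i\le M_i+(\theta_{i-1}+1)(M_1+\dots+M_i)\le3\theta_{i-1}H_i. \tag{3}$$

With $\theta_{-1}=1$, the bound $y_i\theta_i\le3\theta_{i-1}H_i$ holds for $i=0$ as well.

To bound $M_j$ for $j\ge1$, we distinguish the four possible fates of an item in a live call of size $j$.

1. It is still in the pool with size $j$. The true items weigh at most $U$, and every false item contains one of at most $U$ false literals. The total is at most $U+U\theta_{j-1}\le2\theta_{j-1}H_{j-1}$.
2. It joins a batch, whose index is below $j$. By (3), the total is at most $\sum_{i<j}2y_i\theta_i\le6K\theta_{j-1}H_{j-1}$.
3. It is discarded after a negative answer on a term of size below $j$. There are at most $H_{j-1}$ such answers, and each discards weight at most $\theta_{j-1}+1$ of size $j$. The total is at most $2\theta_{j-1}H_{j-1}$.
4. It is discarded after a negative answer on its own term. This happens at most once per term, and only after weight at least 1 with that term has been placed in the pool. The total is at most $M_j/2$.

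It follows that $M_j\le20K\theta_{j-1}H_{j-1}$, and so $H_j\le\alpha\theta_{j-1}H_{j-1}$. Induction gives $H_j\le\alpha^{2\cdot4^j}U$.

Items with the empty term weigh at most $U$. Hence $H_K\le\alpha^AU$ bounds both the weight placed in the pool and the number of negative answers. Finally, $y_0\le\alpha^{-4}U$, and for $i\ge1$ inequality (3) gives $y_i\le3\alpha^{-4^i}U\le3\alpha^{-4}U$. The number of affirmative answers is thus at most $3K\alpha^{-4}U\le U/\alpha$. □

### 4.3 The reduction

We first describe a process that asks questions about $z^*$. Afterwards we remove the questions by enumerating their answers.

The process has an integer parameter $\beta\ge21K+2d+2$. A variable is *rare* if it is a deviation $V$ with $q_V(z^*)<1/\beta$. Put

$$a_0=1,\qquad a_{i+1}=(A+1)(a_i+1)+1,\qquad U_i=\beta^{a_i}u,\qquad\alpha_i=\beta^{a_i+1},$$

and let $a=a_{d+1}+1$. It is important that these exponents depend on $k$ and $d$ only.

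The process runs separate filters $0,\dots,d$, where filter $i$ has parameter $\alpha_i$. The *load* of a variable in a filter is the total weight of the pool items whose terms mention it. The process also maintains sets $Y_0\subseteq\dots\subseteq Y_{d+1}$, all initially equal to $Z$. A variable added to one of them is added to all later ones. The following rules are applied, in some fixed order of precedence, until none has any further effect.

- **Submit.** If $i\le d$ and a network factor $(T,q)$ has $q<1$ and $T^+\subseteq Y_i$, then submit it, once, to filter $i$ with weight $\lceil n(1-q)\rceil/n$.
- **Promote.** If a variable has load at least $1/\beta$ in filter $i$, then add it to $Y_{i+1}$.
- **Ask.** If $V\in Y_{d+1}$ and $W\in\sigma(V)$, then ask whether $W$ is rare, unless this was asked before. If it is rare, add $W$ to $Y_0$.

A rare variable may thus lead to new submissions, which may uncover another rare variable, and so on. The number of such rounds is not bounded by a constant, which is why the filters must work on-line.

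**Lemma 4.2** *If $p^*\ge p$ and all answers are correct, then the following properties hold.*

*a. At all times $|Y_i|+u\le U_i$ for $i\le d+1$, and each filter $i$ meets the hypotheses of Lemma 4.1 with $U=U_i$.*

*b. At most $\beta^au$ questions are asked. The number of affirmative answers is at most $(d+1)u/\beta$ plus the number of rare variables.*

*c. At the end, $Y_d$ contains all deviations.*

**Proof.** *a.* We use induction on $i$. The set $Y_0$ contains only members of $Z$ and deviations, so $|Y_0|+u\le2u\le U_0$.

Assume the bound for $Y_i$. By (2), the true items submitted to filter $i$ weigh at most $L+1\le u$, since rounding adds at most $1/n$ to each of at most $n$ items. A false literal in a submitted term is either a positive literal on $Y_i$, or a negative literal on one of the at most $u$ variables with $z^*_V=1$. Thus Lemma 4.1 applies. By its property *c*, at most $K\beta\alpha_i^AU_i$ variables ever reach load $1/\beta$ in filter $i$. Consequently,

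$$|Y_{i+1}|+u\le U_i+K\beta\alpha_i^AU_i\le(K+1)\beta^{(A+1)(a_i+1)}u\le U_{i+1}.$$

*b.* Filter $i$ asks at most $2\alpha_i^AU_i\le2U_{d+1}$ questions, and receives at most $U_i/\alpha_i=u/\beta$ affirmative answers. The third rule asks at most $KU_{d+1}$ questions. The claim follows because $\beta\ge2(d+1)+K$.

*c.* We consider the final state, and first show that

$$\text{every deviation in }Y_{d+1}\text{ belongs to }Y_d. \tag{4}$$

Let $V\in Y_{d+1}$ be a deviation. We prove by induction on $i$ that every deviation $W\in\sigma(V)$ of level $i$ belongs to $Y_i$. Taking $W=V$ then gives (4).

If $W$ is rare, the third rule has placed it in $Y_0$. Otherwise, consider the factor of $W$ whose term $T$ agrees with $z^*$ except that it sets $z_W=0$. Its value is $1-q_W(z^*)$, so its weight is at least $1/\beta$. The set $T^+$ consists of members of $Z$ and of deviations in $\sigma(V)$ of level below $i$. By induction $T^+\subseteq Y_{i-1}$, so the factor was submitted to filter $i-1$.

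The only false literal of $T$ is the one on $W$. If the item is in the pool, it still contains this literal. If it was discarded, Lemma 4.1.*a* and *b* provide pool items of total weight at least 1 that contain this literal. In both cases $W$ has load at least $1/\beta$ in filter $i-1$, and hence $W\in Y_i$. This proves (4).

Now let $R$ be the set of deviations outside $Y_d$, and suppose that $R\ne\emptyset$. Obtain $z'$ from $z^*$ by setting the bits in $R$ to zero. Let $I$ be the set of variables whose scopes meet $R$, so that $R\subseteq I$. The variables outside $I$ contribute the same positive entries under $z'$ and $z^*$. Since $z^*$ is optimal,

$$\prod_{V\in I}q_V(z')\le\prod_{V\in I}q_V(z^*)\le2^{-|R|}. \tag{5}$$

Consider the factors of the variables in $I$ whose terms are true under $z'$ and whose values are below 1. All ones of $z'$ lie in $Y_d$, so these factors were submitted to filter $d$. Each of their terms is false under $z^*$, and all its false literals are on $R$. We distinguish three cases.

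- One of these items was discarded. Lemma 4.1 then gives pool items of total weight at least 1 whose terms are false subsets of its term. Some variable in $R$ therefore has load at least $1/K$.
- All are in the pool, and one has value at most $\frac12$. Then some variable in $R$ has load at least $\frac12$.
- All are in the pool with values above $\frac12$. For such values $q\ge4^{-(1-q)}$, so by (5) their weights sum to at least $|R|/2$. Again some variable in $R$ has load at least $\frac12$.

In each case a variable of $R$ belongs to $Y_{d+1}$, contradicting (4). □

We regard an assignment to a set $Y\subseteq X$ as an assignment to $X$ by setting the other bits to zero. A reduced instance on $Y$ is *faithful* if $f(z)\le P(z)$ for all assignments $z$ to $Y$, and $\max_zf(z)=p^*$.

**Proposition 4.3** *Fix $k,d,\delta$ and $0<\varepsilon\le1$. There are a constant $C\ge1$ and a deterministic algorithm that, given a $(k,d,\delta)$-shallow network with observations and $p\le\frac12$, lists $O(2^{\varepsilon u})$ reduced instances in $O^*(2^{\varepsilon u}n)$ time, with the following properties.*

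*a. Each instance has at most $Cu$ variables, mass at most $Cu$, and terms of at most $K$ literals.*

*b. The factors of non-zero value in an instance arise from distinct network factors by deleting the literals outside its variable set.*

*c. If $p^*\ge p$, then at least one instance is faithful.*

**Proof.** From a completed run of the process we form an instance on $Y=Y_d$. It contains the network factors, with their original terms, that were submitted to filter $d$ and not discarded. It also contains a factor $(S,0)$ for every term $S$ refuted in filter $d$. All literals outside $Y$ in these terms are negative, and we delete them. Property *b* holds by construction.

Suppose that $p^*\ge p$ and that the answers were correct. By Lemmas 4.1 and 4.2, we have $|Y|\le U_d$ and the mass is at most $2U_{d+1}$. Let $z$ be an assignment to $Y$. If $z$ makes a refuted term true, then $f(z)=0$. Otherwise, every network factor of value below 1 whose term is true under $z$ was submitted and not discarded, so $f(z)=P(z)$. By Lemma 4.2.*c*, $z^*$ is an assignment to $Y$, and it makes no refuted term true. The instance is therefore faithful.

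It remains to choose $\beta$ and to enumerate the answers. Let $\eta=\varepsilon/(2a+2)$. Choose an integer $c_0\ge1$ such that every $\beta\ge2^{c_0}$ satisfies

$$\beta\ge21K+2d+2,\qquad\frac{d+1}{\beta}\le\frac{\eta}{\log\beta},\qquad\frac{e\log\beta}{2\eta}\le\beta .$$

We try the values $\beta_j$ with $\log\beta_j=2^jc_0$, for $j=1,\dots,\lceil2/\eta\rceil$. Let $r_j$ be the number of variables that are rare for $\beta_j$. Summing a geometric series for each deviation gives

$$\sum_jr_j\log\beta_j\le\sum_{V\text{ a deviation}}2\log\frac1{q_V(z^*)}\le2L .$$

So for one of the values $\beta$ tried, at most $\eta u/\log\beta$ variables are rare.

For this $\beta$, Lemma 4.2.*b* shows that the correct answers, padded with zeros, form a bit string of length $Q=\beta^au$ with at most $x=2\eta u/\log\beta$ ones. The number of such strings is at most

$$(eQ/x)^x\le\beta^{(a+1)x}=2^{\varepsilon u}.$$

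For each $\beta_j$, we run the process on every such string. A run is abandoned if it exhausts its string, or if its instance violates the size bounds above. The correct run is not abandoned. There are only constantly many values of $\beta$, so properties *a* and *c* follow.

In any run there are $O(n)$ submissions and at most $Q=O(u)$ markers. Each item takes part in at most $K+1$ calls. We store the degrees, the loads and the lists of items containing each term in balanced search trees. A counter for each network factor and each filter signals when that factor must be submitted. All weights are multiples of $1/n$, and $u=O(b)$ by (1). A run therefore takes $O^*(n)$ time. □

## 5 THE FIXED-PARAMETER RESULTS

We now solve the reduced instances and obtain our main result. We then show what removing each of its restrictions would entail.

### 5.1 Subpolynomial dependence on 1/p

**Lemma 5.1** *Fix $K$ and $\varepsilon>0$. Consider a reduced instance with at most $m$ variables and at most $m$ factors, each with at most $K$ literals and a value that is a fraction of $b$-bit integers. A maximiser of $f$ can be found with probability at least $9/10$ in $O^*(2^{\varepsilon m})$ time. If the values come from a fixed finite set, it can be found deterministically in this time.*

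**Proof.** For each factor, we add a bit that is constrained to equal the truth value of its term. We force this bit to zero if the factor has value zero. The result is a system of size $O(m)$. If it has no solution, then $f$ vanishes identically and any assignment will do.

Two different products of at most $m$ non-zero values have ratio at least $1+2^{-2bm}$. Their logarithms thus differ by at least $2^{-2bm}$. We round each $\log q$ with error at most $2^{-2bm}/(4m)$, scale to integers, and use these as weights of the new bits. A solution of maximum weight then maximises $f$, and Lemma 2.2 applies.

For a fixed finite set of values, we instead take an indeterminate $\xi_q$ for each non-zero value $q$. A new bit of value $q$ contributes $\xi_q$ when it is set, and 1 otherwise. We apply Lemma 2.1 to polynomials modulo $2^{m+1}$ and modulo all $\xi_q^{m+1}$, for which ring operations take polynomial time. The result tells us which vectors of exponents are attained by solutions. We select a best vector and recover a solution by fixing variables one at a time. □

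**Theorem 5.2** *Fix integers $k,d\ge1$ and reals $\delta,\varepsilon>0$. There is a randomised algorithm that takes a $(k,d,\delta)$-shallow network, observations $a_O$ and a rational $p\in(0,1]$, and runs in time*

$$O^*(p^{-\varepsilon}\,n).$$

*If $p^*\ge p$, then with probability at least $2/3$ it returns*

*a. an MPA, if every non-zero table entry is at least $\delta$;*

*b. an MPA, for arbitrary table entries, if every variable has at most $k$ children;*

*c. an assignment $a_X$ with $\Pr(a_X\wedge a_O)\ge p^{\varepsilon}p^*$, in all cases.*

*In cases a and b the MPA-$p$ problem is thus solved with one-sided error. If the table entries come from a fixed finite set, it is solved deterministically within the same time bound.*

**Proof.** If $p>\frac12$, an assignment of probability at least $p$ gives every variable its strictly more likely value, and one pass in topological order suffices. So let $p\le\frac12$.

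We apply Proposition 4.3 with its parameter so small that, by (1), it lists $O(p^{-\varepsilon/2})$ instances in $O^*(p^{-\varepsilon/2}n)$ time. This fixes the constant $C$. Factors with the empty term only multiply $f$ by a constant, which is positive in a faithful instance, so we ignore them when maximising. We show below that each instance has $O(u)$ other factors, or can be replaced by one that does. Lemma 5.1, with a sufficiently small parameter, then yields a candidate from each instance in $O^*(p^{-\varepsilon/2})$ time.

We evaluate all candidates exactly in the network, return the best one, and compare its probability with $p$. Only the computation on one faithful instance needs to succeed.

*a.* Every factor has $1-q\ge\min(\delta,1)$, since $1-q$ is either 1 or a non-zero table entry. As the mass is at most $Cu$, there are $O(u)$ factors. The same reasoning applies to entries from a fixed finite set, and in that case all steps are deterministic.

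*b.* A variable lies only in the scopes of variables that it reaches along at most $d+1$ arcs, and there are at most $K$ of these. By Proposition 4.3.*b*, at most $K2^K\cdot Cu$ factors of non-zero value have a non-empty term. By the bound on the mass, at most $Cu$ factors have value zero.

*c.* Using (1), choose a constant $0<\zeta\le1$ with $e^{-4\zeta u}\ge p^{\varepsilon}$. Let $\gamma\le\zeta/(C+1)$ be a small positive rational constant. Call a factor *light* if $1-q\le\gamma$. We keep each light factor independently with probability $(1-q)/\gamma$, and give the kept ones the value $1-\gamma$. The other factors, at most $Cu/\gamma$ in number, are unchanged. Let $f'$ be the function of the new instance.

By Markov's inequality, with probability at least $19/20$ at most $20Cu/\gamma$ light factors are kept. If more are kept, we skip the instance.

Fix an assignment $z$. Let $\mu\le Cu$ be the sum of $1-q$ over the light factors whose terms are true under $z$. Let $\mu'$ be $\gamma$ times the number of these factors that are kept. Then $\mu'$ has expectation $\mu$, and the Chernoff bound shows that $|\mu'-\mu|>\zeta u$ has probability at most

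$$2\exp\left(-\frac{\zeta^2u}{3C\gamma}\right).$$

For small enough $\gamma$, the sum of this bound over the at most $2^{Cu}$ assignments is below $1/20$.

Suppose that $|\mu'-\mu|\le\zeta u$ for all $z$. For $0\le x\le\gamma\le\frac12$ we have $x\le-\ln(1-x)\le(1+\gamma)x$. The contributions of the light factors to $-\ln f(z)$ and to $-\ln f'(z)$ therefore differ by at most $\zeta u+\gamma(C+1)u\le2\zeta u$. In a faithful instance, a maximiser $z$ of $f'$ thus satisfies

$$P(z)\ge f(z)\ge e^{-4\zeta u}p^*\ge p^{\varepsilon}p^*.$$

The total probability of failure is at most $\frac1{20}+\frac1{20}+\frac1{10}<\frac13$. □

### 5.2 The role of the restrictions

Theorem 5.2 bounds the length of noise-free paths and the in-degree, and it needs a further condition for exactness. Each of these restrictions corresponds to a basic problem for which we know no comparable algorithm. Below, $N$ denotes the length of the input, and algorithms may be randomised with bounded error.

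**Proposition 5.3** *The following properties hold.*

*a. Fix $0<\gamma\le1$. The MPA-$p$ problem for arbitrary networks is solvable in $p^{-\gamma}N^{O(1)}$ time if and only if satisfiability of circuits with $v$ inputs is solvable in $2^{\gamma v}N^{O(1)}$ time. This remains true for networks with in- and out-degree at most 2 and entries in $\{0,\frac12,1\}$.*

*b. The MPA-$p$ problem for all $(k,d,\delta)$-shallow networks is solvable in $p^{-\varepsilon}N^{O(1)}$ time for all fixed $k,d,\delta,\varepsilon$ if and only if weighted MAX-$K$-SAT with $v$ variables and any number of clauses is solvable in $2^{\varepsilon v}N^{O(1)}$ time for all fixed $K,\varepsilon$.*

*c. Suppose there is a constant $c$ such that, for every fixed $\varepsilon>0$, the MPA-$p$ problem is solvable in $O(p^{-\varepsilon}N^c)$ time for two-layer networks of unbounded in-degree with all entries at least $\frac14$. Then cliques of any fixed size in a graph with $v$ vertices can be detected in $O(v^{2c+1})$ time.*

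**Proof.** *a.* Given a circuit, we reduce its fan-in and fan-out to 2 by adding gates. We make the inputs uniform roots and the gates deterministic variables, and we observe the output to be true. The circuit is satisfiable if and only if $p^*\ge2^{-v}$.

For the converse we use arithmetic coding. Order all complete assignments lexicographically along a topological order, and give them consecutive half-open subintervals of $[0,1)$ whose lengths are their probabilities. Put $v=\lceil\log(1/p)\rceil$. Every interval of length at least $p$ contains a multiple of $2^{-v}$. A circuit of polynomial size with $v$ inputs decodes such a multiple, one variable at a time, and checks the observations and the threshold. A satisfying input is found by fixing its bits in turn.

*b.* Maximising $f$ in a reduced instance is a weighted MAX-$K$-SAT problem on $O(u)$ variables. Each term is negated to give a clause, whose weight is $-\log q$ rounded as in Lemma 5.1, or a sufficiently large number if $q=0$. Proposition 4.3 now gives one direction.

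For the other, let the clauses have positive integer weights $w_j$ with sum $W\ge2$, and put $t=W^{-2}$. We take $v$ uniform roots and one observed child per clause. The observed value has probability 1 if the clause is satisfied, and $1-tw_j$ otherwise. This network is $(K,2,\delta)$-shallow.

If the violated clauses have total weight $s'$, their entries multiply to a number between $1-ts'$ and $1-ts'+t/2$. So for an integer $0\le s\le W$, a violated weight of at most $s$ is attainable if and only if $p^*\ge2^{-v}(1-ts)$. These thresholds are at least $2^{-v-1}$, and binary search on $s$ completes the reduction.

*c.* To detect a clique of size $h$, we encode $h$ vertices by $h\lceil\log v\rceil$ uniform roots. For each pair of them we add an observed child. Its observed value has probability $\frac34$ if the two codes name adjacent vertices, and $\frac12$ otherwise. A clique exists if and only if

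$$p^*\ge p:=2^{-h\lceil\log v\rceil}\left(\tfrac34\right)^{\binom h2}.$$

For fixed $h$ we have $N=O(v^2)$, and we take $\varepsilon=1/h$. □

## 6 CONCLUSIONS

For shallow networks, we have lowered the dependence on $p$ in the MPA-$p$ problem from $1/p$ to $p^{-\varepsilon}$ for every fixed $\varepsilon>0$, while the running time stays linear in $n$ up to the cost of arithmetic. The result is exact when the non-zero probabilities are bounded away from zero or the out-degree is bounded, and approximate otherwise. The hidden constants are very large, so its interest is theoretical.

For arbitrary networks we have not improved on $O(n/p)$. By Proposition 5.3, the best exponent of $1/p$ there is exactly the best exponent for circuit satisfiability. We leave open whether the exact algorithm can be derandomised for probabilities of unbounded precision.

## APPENDIX: PROOF OF LEMMA 2.2

By complementing variables, we may assume that the weights are non-negative.

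**Approximate optimisation.** Consider a satisfiable system of size $O(m)$ with $v$ variables, and let $\Delta$ be the difference between the largest and smallest weight of a solution. Let $0<\gamma\le1$, with $1/\gamma$ polynomial in $m$. We claim that a solution within $\gamma\Delta$ of the optimum can be found in $O^*(2^{\varepsilon'm})$ time, for every fixed $\varepsilon'>0$.

Put $J=\lceil3v/\gamma\rceil$. We apply Lemma 2.1 with the additional factors $(1+\xi)^{w_ix_i}$, working modulo $\xi^{J+1}$ and modulo a sufficiently large power of 2 with polynomially many bits. This gives the sums $\sum_x\binom{w\cdot x}{j}$ over all solutions, for $j\le J$. We can therefore sum any polynomial in $w\cdot x$ of degree at most $J$ over the solutions, also after fixing some variables.

Take any solution $y$, and let $D=\max_x|w\cdot(x-y)|\le\Delta$. The integer part $E$ of the $2v$-th root of $\sum_x(w\cdot(x-y))^{2v}$ satisfies $D\le E\le2D$. If $E=0$, we return $y$. Otherwise let $\varphi(x)=w\cdot(x-y)+E\in[0,3D]$. We fix the variables one at a time, each time retaining at least half of $\sum_x\varphi(x)^J$. The resulting solution has

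$$\varphi(x)\ge2^{-v/J}\max\varphi\ge\max\varphi-\gamma\Delta .$$

**Exact optimisation.** Assume that there are exactly $m$ variables. Fix an integer $g\ge2$, and put

$$r=g^2,\qquad M=\lceil(r+1)^{m/g}\rceil,\qquad\ell=m\lceil\log(r+1)\rceil+3 .$$

We replace $w_i$ by $(r+1)^mw_i+(r+1)^{i-1}$. This preserves strict comparisons and gives distinct weights to all vectors in $\{0,\dots,r\}^m$. Let $x^*$ be the optimal solution.

For a set $F$ of solutions, $jF$ denotes the set of sums of $j$ members of $F$, with repetition allowed. The *loss* of $s\in jF$ is $w\cdot(jx^*-s)$. It is the sum of the non-negative losses of the summands.

We use the pairwise independent hash functions on $\ell$ bits from [13], which have circuits of size $O(\ell)$ that can be sampled in polynomial time. They serve to isolate sums, written in binary, in the manner of [14].

Starting with the set $F$ of all solutions, we perform $g$ rounds. In a round we choose $t\in\{1,\dots,\ell\}$ uniformly and make $M$ independent trials. A trial draws a hash function $h$, truncated to $t$ bits, and optimises approximately over $\{s\in rF:h(s)=0\}$ with $\gamma=1/(r(\ell+1))$. If some trial finds a sum, let $s$ be the best one found, and replace $F$ by the non-empty set

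$$F'=\{x\in F:s-x\in(r-1)F\}.$$

Since $g$ is constant, all these sets are projections of the solution sets of systems of size $O(m)$.

Suppose that $x^*\in F\ne\{x^*\}$. Let $\rho>0$ be the largest loss in $F$, and let $\Phi(F)$ be the number of sums in $rF$ with loss below $\rho$. For $0\le j\le\ell$, let $B_j$ be the set of sums in $rF$ with loss at most $j\rho/(\ell+1)$. As $|B_0|=1$ and $|B_\ell|<2^\ell$, some $j<\ell$ has $|B_{j+1}|\le2|B_j|$. Put $\nu=|B_j|\le\Phi(F)$. With probability $1/\ell$ we have $4\nu\le2^t<8\nu$, and we assume this from now on.

A trial returns any given sum with probability at most $1/(4\nu)$. Its additive error is at most $\rho/(\ell+1)$, so it returns $s\in B_j$ whenever $s$ is the only member of $B_{j+1}$ hashed to zero. This has probability at least $1/(16\nu)$.

Let $B\subseteq B_j$ consist of the $\lceil\nu/M\rceil$ sums of least loss, and let $B'=B\cap(x^*+(r-1)F)$. We bound $|B'|$ by the argument of [15]. Represent each sum in $B$ by its lexicographically first $r$-tuple from $F$, and delete one fixed position from all these tuples. Distinct shortened tuples have distinct sums, since otherwise a representation could be made lexicographically smaller. Adding $x^*$ to such a sum gives a member of $B'$, because replacing a summand by $x^*$ does not increase the loss. The Loomis–Whitney inequality now yields $|B|^{r-1}\le|B'|^r$. Hence $|B'|\ge\kappa|B|$, where $\kappa=(r+1)^{-m/r}$.

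If $\nu\le M$, then $B=B'=\{rx^*\}$, and this sum is found with probability at least $1-e^{-1/16}>1/32$. If $\nu>M$, a trial lands in $B$ with probability at most $1/(2M)$, and in $B'$ with probability at least $\kappa/(16M)$. Then with probability at least $\kappa/32$, one trial lands in $B'$ and no other lands in $B$.

In both cases the best sum $s$ lies in $B'$ with probability at least $\kappa/32$. When it does, we have $x^*\in F'$, and no loss in $F'$ exceeds that of $s$. Therefore

$$\Phi(F')\le|B|-1<\Phi(F)/M .$$

Initially $\Phi\le(r+1)^m\le M^g$. After $g$ successful rounds we thus have $\Phi=0$, which means that $F=\{x^*\}$. This happens with probability at least $(\kappa/(32\ell))^g$.

We repeat the whole procedure $(r+1)^{m/g}m^{O(1)}$ times, extract a member of the final set each time, and return the best. The total time is $O^*\bigl((r+1)^{2m/g}2^{\varepsilon'm}m^{O(1)}\bigr)$, which is $O^*(2^{\varepsilon m})$ for large $g$ and small $\varepsilon'$. □
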